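# The Optimal Projection Dimension for Nonconvex SGD with Independent Projections on High-Dimensional ℓ₁ and Nuclear-Norm Balls

Claude

*Autonomous unpublished manuscript*

## Abstract

We study smooth nonconvex optimization over a convex set when every stochastic gradient is seen only through a fresh $m$-dimensional Gaussian projection. Kasiviswanathan [2021] introduced this model and prescribed $m\approx\omega^2/\alpha^4$ for stationarity at accuracy $\alpha$, where $\omega$ is the Gaussian width of the set. We determine the optimal number of oracle calls, up to absolute constants and for every $m$, on the $\ell_1$, group-lasso and nuclear-norm balls of polynomially large dimension. With exact gradients and constant problem parameters, the uncompressed rate is preserved precisely when $m=\Omega(\omega^2/\alpha^2)$ for first-order stationarity, and precisely when $m=\Omega(\omega^2/\alpha^4)$ for the standard gradient mapping. The lower bounds cover all randomized algorithms, including those that choose $m$ adaptively. They rest on a smooth function that forces order $1/\alpha^2$ estimation problems to be solved in sequence inside the unit $\ell_1$-ball. We also obtain tight bounds for Gaussian gradient perturbation with a bounded number of calls, and show that using each projection twice beats the lower bound on the total dimension by a factor $1/\alpha$.

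## 1 INTRODUCTION

We are concerned with approximate stationary points of

$$\min_{w\in\mathcal C}F(w),\tag{1}$$

where $\mathcal C\subseteq\mathbb R^d$ is compact and convex, and $F$ is smooth but possibly nonconvex.

Kasiviswanathan [2021] proposed solving (1) from low-dimensional random projections of stochastic gradients, with an independent projection in each iteration. The projection dimension is set by the Gaussian width $\omega$ of $\mathcal C$. For the $\ell_1$-ball, $\omega^2$ is of order $\log d$, so the potential saving is exponential.

That paper treats two notions of stationarity. For both, it uses $O(1/\alpha^2)$ iterations and projections of dimension about $\omega^2/\alpha^4$. We ask how far these requirements can be lowered, by any algorithm.

### 1.1 OUR RESULTS

Normalize the smoothness constant and the radius of $\mathcal C$ to one. Let $\Delta\le1$ bound the initial suboptimality. Let $G^2\ge1$ and $\zeta^2\le G^2$ bound the second moment and the variance of a stochastic gradient.

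Suppose that $\mathcal C$ is an $\ell_1$, group-lasso or nuclear-norm ball. Suppose also that the number of coordinates, the number of groups, or the shorter side of the matrix, respectively, is at least $(G/\alpha)^{13}$. For $\alpha^2$ below a small constant times $\Delta$, the optimal number of calls with projections of dimension $m$ is (Corollary 2.4)

$$\Theta\!\left(\frac{\Delta}{\alpha^2}\Big(1+\frac{\zeta^2}{\alpha^2}+\frac{G^2\omega^2}{m\,\alpha^{\nu}}\Big)\right).\tag{2}$$

The exponent $\nu$ depends on the notion of stationarity.

**(a) First-order stationary points.** Here $\nu=2$. The earlier projection dimension can be reduced by a factor $1/\alpha^2$. With exact gradients, any further reduction costs proportionally more calls.

**(b) Gradient mapping.** Here $\nu=4$. With exact gradients, dimension $\omega^2/\alpha^4$ is necessary to preserve the uncompressed rate. This is the dimension prescribed in Theorem B.5 of Kasiviswanathan [2021]. That theorem concerns a projection-dependent variant of the gradient mapping, while we use the standard one.

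| Criterion | Earlier prescription | Optimal, $\zeta=0$ | Optimal, $\zeta=\Theta(1)$ |
|---|---|---|---|
| First-order stationarity | $\omega^2/\alpha^4$ | $\omega^2/\alpha^2$ | $\omega^2$ |
| Gradient mapping | $\omega^2/\alpha^4$ | $\omega^2/\alpha^4$ | $\omega^2/\alpha^2$ |

Table 1: Order of the smallest projection dimension that preserves the optimal uncompressed number of calls, on the sets above and for constant $G$.

The main contribution is the lower bound. Its hard function is built on a binary tree with about $\Delta/\alpha^2$ leaves. Each leaf holds an estimation problem whose signal has size about $\alpha$. Once both halves of a subtree are finished, one hidden coordinate takes over from all the coordinates below it. At height $j$ this coordinate has size about $\alpha2^{j/2}$. Both the $\ell_1$ mass in use and the Hessian are then controlled by geometric series, so no logarithm is lost.

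A fixed random linear term completes the construction. It hardly changes the objective on $\mathcal C$, but it acts as independent noise under independent projections.

**Application.** On the same sets, we determine the noise budget that private gradient perturbation needs, when the number of calls is at most a fixed power of the dimension (Theorem 3.1).

**Extension.** Independence is essential. With exact gradients, applying each projection at two points reduces the total dimension by a factor $1/\alpha$ (Proposition 4.1).

### 1.2 RELATED WORK

Carmon et al. [2020] and Arjevani et al. [2023] proved the lower bounds $\Delta/\alpha^2$ and $\Delta\zeta^2/\alpha^4$ for unconstrained problems. Buzaglo and Kornowski [2026] obtain Frank–Wolfe gap lower bounds on Euclidean balls. The standard chain uses $\Delta/\alpha^2$ coordinates of size $\alpha$ at once, and so does not fit in the unit $\ell_1$-ball. Such a restriction can change the complexity: Bullins et al. [2026] show that the $\ell_1$ constraint accelerates Euclidean-Lipschitz convex optimization.

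Wu et al. [2026] use a construction with logarithmically many levels to prove gradient–Hessian query tradeoffs in logarithmic dimension. Zhang et al. [2026] force a dimension-dependent cost at every stage of a chain, for zeroth-order optimization on Euclidean balls. For compressed gradients, X. Huang et al. [2022] give nonconvex lower bounds for zero-respecting algorithms, and Acharya et al. [2021] treat convex problems. We know of no earlier nonconvex lower bound for projected gradients in terms of Gaussian width.

Several of our ingredients are borrowed. Smooth gates and monotonicity are used as in Carmon et al. [2020], and the random erasure of gradients comes from Arjevani et al. [2023]. Replacing finished work by a checkpoint is the idea behind pebbling [Bennett, 1989]. A fixed Gaussian vector serves as channel noise in sparse recovery lower bounds [Price and Woodruff, 2011].

Our upper bounds combine standard steps [Ghadimi et al., 2016, Reddi et al., 2016] with the estimator of Nesterov and Spokoiny [2017]. Gaussian width enters as in Talwar et al. [2014].

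We quote the rates of Kasiviswanathan [2021] as stated and rely on none of them. The proof of Lemma 2.2 there applies Gordon's theorem to normalized differences of points of $\mathcal C$. When $\mathcal C$ has nonempty interior these fill the sphere, whose width is of order $\sqrt d$.

### 1.3 PRELIMINARIES

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $\Pi_S$ for Euclidean projection onto $S$. The set $\mathcal C$ contains the starting point $0$ and lies in the unit ball. Asymptotic notation hides only absolute constants.

**Gaussian width.** For $a\sim\mathcal N(0,I_d)$, put
$$\omega=\mathbb E\sup_{w\in\mathcal C}\langle a,w\rangle,\qquad \|e\|_*=\sup_{w,w'\in\mathcal C}\langle e,w-w'\rangle .$$
Then $\mathbb E\|a\|_*=2\omega$ and $\|e\|_*\le2\|e\|$.

For $d=qk$, view vectors as $q\times k$ matrices. The *group-lasso ball* $\mathcal B_{q,k}$ consists of the matrices whose row norms sum to at most one. The case $k=1$ is the $\ell_1$-ball. Its squared width is $\Theta(\kappa)$, where
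$$\kappa=k+\log q .$$
For $q\le k$, the unit nuclear-norm ball contains $\mathcal B_{q,k}$ and also has squared width $\Theta(\kappa)$.

**Standard facts.**

- **(F1)** An $N\times d$ standard Gaussian matrix $\Psi$ with $N\le d/16$ satisfies $\Psi\Psi^\top\succeq(d/4)I$ with probability at least $1-e^{-d/32}$ [Davidson and Szarek, 2001].
- **(F2)** There are $\lceil e^{k/8}\rceil$ unit vectors in $\mathbb R^k$ at pairwise distance at least one. This follows by greedy selection, since a spherical cap $\{u:\langle u,e\rangle\ge1/2\}$ has measure at most $e^{-k/8}$ [Ball, 1997].
- **(F3)** For laws $\mathsf P,\mathsf Q$ and an event $E$, data processing gives $\mathsf P(E)\log(1/\mathsf Q(E))\le \mathrm{KL}(\mathsf P\|\mathsf Q)+\log2$.

## 2 SGD WITH INDEPENDENT PROJECTIONS

Fix $0<\alpha^2\le\Delta\le1\le G$ and $0\le\zeta\le G$. An *instance* is a function $F$ with 1-Lipschitz gradient and $F(0)-\min_{\mathcal C}F\le\Delta$, together with a stochastic gradient $\hat g$ at each $w\in\mathcal C$ such that
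$$\mathbb E\hat g=\nabla F(w),\qquad \mathbb E\|\hat g\|^2\le G^2,\qquad \mathbb E\|\hat g-\nabla F(w)\|^2\le\zeta^2 .$$

**Definition 1 (Oracle).** In one call, the algorithm chooses $w\in\mathcal C$ and an integer $m\ge1$. The oracle then draws a fresh $\hat g$ at $w$ and, independently, a fresh $m\times d$ matrix $\Phi$ with i.i.d. $\mathcal N(0,1/m)$ entries. It returns $(\Phi,\Phi\hat g)$. The algorithm has no other access to $F$. The *total dimension* of a run is the sum of its values of $m$.

**Definition 2 (Criteria).** Put
$$\operatorname{gap}(w)=\max_{w'\in\mathcal C}\langle\nabla F(w),w-w'\rangle,\qquad \mathcal G(w)=\|w-\Pi_{\mathcal C}(w-\nabla F(w))\|.$$
Criterion $\nu=2$ is $\operatorname{gap}(w)\le\alpha$, which says that $w$ is an $\alpha$-first-order stationary point. Criterion $\nu=4$ is $\mathcal G(w)\le\alpha$. An algorithm *succeeds* if, on every instance, its output lies in $\mathcal C$ and meets the criterion with probability at least $2/3$.

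> **Algorithm BackProject**
>
> Input: criterion $\nu$, projection dimension $m$, batch size $b$.
>
> 1. Set $w_1=0$ and $I=\lceil162\Delta/\alpha^2\rceil$.
> 2. For $t=1,\dots,I$:
>    - Make $b$ calls at $w_t$, and let $v_t$ be the average of the vectors $\Phi^\top\Phi\hat g$.
>    - If $\nu=2$, choose $s_t\in\arg\min_{s\in\mathcal C}\langle v_t,s\rangle$ and set $w_{t+1}=w_t+\frac{\alpha}{18}(s_t-w_t)$.
>    - If $\nu=4$, set $w_{t+1}=\Pi_{\mathcal C}(w_t-v_t)$.
> 3. Output one of $w_1,\dots,w_I$ uniformly at random.

### 2.1 CONVERGENCE ANALYSIS

The projection error has a large Euclidean norm, but its large part is small in $\|\cdot\|_*$. The proofs are in Appendix A.

**Lemma 2.1.** *Let $a_1,\dots,a_n$ be independent standard Gaussian vectors. Let $x_i$ be a function of $a_1,\dots,a_{i-1}$ with $\|x_i\|\le\tau_i$, for constants $\tau_i$. Put $V=\sum_i\tau_i^2$. On an enlarged probability space,*
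$$\sum_i\big(\langle a_i,x_i\rangle a_i-x_i\big)=e_1+e_2,\qquad \mathbb E\|e_1\|^2\le3V,\qquad \mathbb E\|e_2\|_*\le2\omega\sqrt V .$$

**Theorem 2.2.** *For every $\mathcal C$ as in Section 1.3, every $m\ge1$ and $\nu\in\{2,4\}$, BackProject succeeds with*
$$b=O\!\left(1+\frac{\zeta^2}{\alpha^2}+\frac{G^2(1+\omega^2)}{m\alpha^\nu}\right).$$

### 2.2 LOWER BOUNDS

**Theorem 2.3.** *There is an absolute constant $c>0$ with the following property. Let $\alpha^2\le c\Delta$ and $d=qk$, and suppose that*
$$\mathcal B_{q,k}\subseteq\mathcal C,\qquad q\ge(G/\alpha)^{13},\qquad 10G\omega\le\alpha^2\sqrt d .\tag{3}$$
*If a randomized algorithm succeeds for criterion $\nu$ with at most $T$ calls and total dimension at most $N$, then*
$$T\ge c\,\frac{\Delta}{\alpha^2}\Big(1+\frac{\zeta^2}{\alpha^2}\Big),\qquad N\ge c\,\frac{\Delta G^2(k+\log q)}{\alpha^{2+\nu}} .$$
*The first bound holds even if the oracle reveals all of $\hat g$. The second holds even for $\zeta=0$.*

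The proof is in Appendix B.

**Corollary 2.4.** *Let $\mathcal C$ be $\mathcal B_{q,k}$, or the unit nuclear-norm ball of $q\times k$ matrices with $q\le k$. Suppose that $q\ge(G/\alpha)^{13}$ and that $\alpha^2/\Delta$ is below a sufficiently small absolute constant. For every $m\ge1$, the least number of calls of dimension $m$ with which an algorithm succeeds is (2).*

*Proof.* Here $\omega^2=\Theta(\kappa)$, so $\omega^2/d=O((\log q)/q)$ and (3) holds. Apply Theorem 2.3 with $N=mT$, and Theorem 2.2. ∎

Since Theorem 2.3 allows $m$ to vary, adaptive schedules of projection dimensions save at most a constant factor in total dimension on these sets.

## 3 APPLICATION TO PRIVATE GRADIENT PERTURBATION

A *gradient perturbation method* chooses $w_t\in\mathcal C$ and $\sigma_t>0$, and observes $\nabla F(w_t)+\mathcal N(0,\sigma_t^2I_d)$. Its *precision* is an upper bound $N$ on $\sum_tG^2/\sigma_t^2$ that holds in every run.

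**Theorem 3.1.** *Under the hypotheses of Corollary 2.4, the least precision of a successful gradient perturbation method with at most $\sqrt q$ calls is $\Theta(\Delta G^2\omega^2/\alpha^{2+\nu})$.*

The proof is in Appendix C. To interpret the theorem, let $F$ be an average of $n$ losses with gradients bounded by $G$. The gradient has sensitivity $2G/n$, so the usual accounting certifies $(2N/n^2)$-zero-concentrated differential privacy [Bun and Steinke, 2016]. At privacy level $\varepsilon^2/2$, the required sample size is therefore
$$n=\Theta\Big(\frac{G\omega\sqrt\Delta}{\varepsilon\alpha^2}\Big)\quad(\nu=2),\qquad n=\Theta\Big(\frac{G\omega\sqrt\Delta}{\varepsilon\alpha^3}\Big)\quad(\nu=4).$$
The sample sizes stated by Kasiviswanathan [2021] scale as $\omega/\alpha^5$. Width-based upper bounds for the first criterion go back to Wang and Xu [2019]. Our lower bounds concern this mechanism and this accounting, and do not apply to all private algorithms.

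## 4 EXTENSIONS AND CONCLUSIONS

**Reusing a projection.** If one matrix can be applied at two points, the algorithm can project gradient differences. The SPIDER estimator [Fang et al., 2018, Yurtsever et al., 2019] then gives the following bound, proved in Appendix C.

**Proposition 4.1.** *Let $\zeta=0$ and $G=\Delta=1$. If each Gaussian matrix may be used in two calls, there is a successful algorithm with total dimension $O((1+\omega^2)/\alpha^{1+\nu})$.*

On the sets of Corollary 2.4, independent projections need $\Omega(\omega^2/\alpha^{2+\nu})$.

**Concluding remarks.** Some restriction on $\mathcal C$ is needed for a lower bound in terms of width. On the Euclidean ball, $m=d=\Theta(\omega^2)$ recovers the whole gradient at any accuracy. We have not optimized the exponent 13, and our results do not determine the complexity in intermediate dimensions.

# Appendix

## A MISSING DETAILS FROM SECTION 2.1

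**Proof of Lemma 2.1.** Write $x_i=\|x_i\|u_i$ with $u_i$ a unit vector, and put $\xi_i=\langle a_i,u_i\rangle$. Draw fresh standard normals $\xi_i'$ and set $a_i'=a_i+(\xi_i'-\xi_i)u_i$. Given the past, $(\xi_i,a_i')$ is standard Gaussian in $\mathbb R^{1+d}$. These pairs are therefore i.i.d., and the earlier pairs determine $x_i$. Set
$$e_1=\sum_i(\xi_i^2-\xi_i\xi_i'-1)x_i,\qquad e_2=\sum_i\|x_i\|\xi_i\,a_i' .$$
The summands of $e_1$ are martingale differences with conditional second moments $3\|x_i\|^2$.

For $e_2$, condition on all the $\xi_i$. The coefficient of $a_i'$ depends only on the earlier $a_j'$, and its absolute value is at most $\tau_i|\xi_i|$. For convex $f$, the map $\lambda\mapsto\mathbb Ef(z+\lambda a')$ is even and convex, hence nondecreasing in $|\lambda|$. We may thus replace the coefficients by their bounds, from the last to the first. This gives $\mathbb E\|e_2\|_*\le2\omega\,\mathbb E(\sum_i\tau_i^2\xi_i^2)^{1/2}\le2\omega\sqrt V$. ∎

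**Proof of Theorem 2.2.** Condition on the stochastic gradients of one batch, and apply Lemma 2.1 to its $bm$ rows. Add the minibatch error to $e_1$. We get $v_t-\nabla F(w_t)=e_1+e_2$ with
$$\mathbb E\|e_1\|^2\le\frac{2\zeta^2}b+\frac{6G^2}{bm},\qquad\mathbb E\|e_2\|_*\le\frac{2G\omega}{\sqrt{bm}} .$$
The stated batch size ensures
$$\mathbb E\|e_1\|^2\le(\alpha/36)^2,\qquad \mathbb E\|e_2\|_*\le\alpha^{\nu/2}/18 .\tag{4}$$

For $\nu=2$, put $\eta=\alpha/18$. Smoothness and the choice of $s_t$ give
$$F(w_{t+1})-F(w_t)\le-\eta\operatorname{gap}(w_t)+\eta\|e_1+e_2\|_*+2\eta^2 .$$
Summing over $t$, the expected gap of the output is at most $\Delta/(\eta I)+\alpha/9+2\eta\le\alpha/3$.

For $\nu=4$, let $\bar w$ minimize $Q(w)=\langle\nabla F(w_t),w-w_t\rangle+\frac12\|w-w_t\|^2$ over $\mathcal C$. Strong convexity gives $Q(\bar w)\le-\frac12\mathcal G(w_t)^2$. The point $w_{t+1}$ minimizes $Q+\langle e_1+e_2,\cdot\rangle$, so
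$$\begin{aligned}F(w_{t+1})-F(w_t)\le Q(w_{t+1})&\le Q(\bar w)+\langle e_1+e_2,\bar w-w_{t+1}\rangle-\tfrac12\|\bar w-w_{t+1}\|^2\\&\le Q(\bar w)+\tfrac12\|e_1\|^2+\|e_2\|_* .\end{aligned}\tag{5}$$
Summing over $t$, the output has $\mathbb E\mathcal G^2\le\alpha^2/3$. Markov's inequality finishes both cases. ∎

## B MISSING DETAILS FROM SECTION 2.2

Let $A\ge8$ be the absolute constant of Lemma B.1 below, and put
$$R=\frac1{50A\alpha}.$$
Let $K$ be the largest power of two with $K\le c_0\Delta R^2$, where $c_0\le1/64$ is a small absolute constant. The constant $c$ of the theorem is chosen last. We may therefore assume that $K\ge2$ and that $R$ and $q$ exceed any given absolute constant. We work with the rescaled variable $x=Rw$.

### B.1 THE HARD INSTANCE

Take a complete binary tree with $K$ leaves. Leaves have height $0$. Put $r_j=2^{j/2}$.

**Markers.** Within the first $\lceil q/2\rceil$ rows, assign to the nodes disjoint sets of at least $d/(8K)$ coordinates each. Every node $v$ independently picks a uniform coordinate of its set, called its *marker*. Let $y_v$ be the value of $x$ at that coordinate. If $v$ has height $j$, put $t_v=y_v/r_j$.

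**Targets.** The other $\lfloor q/2\rfloor$ rows are the *target rows*. A *letter* is a matrix whose only nonzero row is a target row equal to one of the vectors in (F2). Distinct letters are at distance at least one. We define a set $\Theta$ of unit vectors, and a subspace $S_\theta\ni\theta$ for each $\theta\in\Theta$.

- For $\nu=2$, let $\Theta$ be the set of letters, and let $S_\theta$ be the space of matrices supported on the row of $\theta$.
- For $\nu=4$, put $s=\lfloor R^2/4\rfloor$. Form $s$ disjoint groups of target rows, all of the same size, which is at least $4\sqrt q$. Let $D$ be the number of letters in one group. Greedy selection gives at least $D^s/(2^sD^{s/2})$ words, each with one letter per group, at pairwise Hamming distance at least $s/2$. For each word, let $\theta$ be the sum of its letters divided by $\sqrt s$. Let $S_\theta$ be the space of all matrices supported on the target rows. Distinct targets are at distance at least $1/\sqrt2$, and the row norms of a target sum to $\sqrt s\le R/2$.

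In both cases $H=\log|\Theta|$ satisfies
$$H\asymp R^{\nu-2}\kappa,\qquad H\ge\log\lfloor q/2\rfloor ,\tag{6}$$
where $\asymp$ denotes equality up to absolute constants. Moreover, for $\|x\|\le R$,
$$\#\{\theta\in\Theta:\|\Pi_{S_\theta}x-\theta\|\le0.2\}\le2R^2 .\tag{7}$$
For $\nu=2$, each row accounts for at most one such $\theta$, and only if its norm is at least $0.8$. For $\nu=4$ there is at most one such $\theta$ in total.

Every leaf $v$ independently picks a uniform $\theta_v\in\Theta$. Put $\rho_v=\|\Pi_{S_{\theta_v}}x-\theta_v\|$.

**The recursion.** Fix smooth functions as follows.

- $\chi$ is nondecreasing, equals $0$ on $(-\infty,0]$, and equals $1$ on $[1,\infty)$.
- $\psi$ is nondecreasing, equals $0$ on $(-\infty,0]$, equals $5$ on $[5,\infty)$, and has $\psi'\ge1$ on $[1,4]$.
- $\varphi$ is nonincreasing, equals $10$ near $0$, equals $0$ on $[4,\infty)$, and has $\varphi'\le-3$ on $[0.1,3]$.
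- $\gamma(\rho)=1-\chi(10\rho-1)$.

Let $M_0=15$ and $M_j=2M_{j-1}+15r_j$, so that $M_j=O(2^j)$. For a node $v$ of height $j$, with left child $u$ and right child $u'$ if $j\ge1$, define
$$B_v=\begin{cases}\varphi(\rho_v)+\gamma(\rho_v)\,\psi(t_v+2),&j=0,\\[2pt] U_u+\chi(t_u-4)\big[U_{u'}+\chi(t_{u'}-4)\,r_j\psi(t_v+2)\big],&j\ge1,\end{cases}$$
$$U_v=\big(1-\chi(t_v-2)\big)B_v+\chi(t_v-2)M_j+r_j\psi(t_v-1).$$
Put $U=U_{\rm root}$. We call the term containing $\psi(t_v+2)$ the *pointer* to $v$.

By induction, $0\le B_v\le M_j$ and $0\le U_v\le M_j+5r_j$. Hence $U$ is nondecreasing in each separate occurrence of each $t_v$. In particular, $\partial U/\partial y_v$ is nonnegative and is at least the contribution of any one occurrence.

Let $h$ be the Huber function with $h(0)=0$ and $h'(y)=\max\{-\frac12,\min\{y,\frac12\}\}$. Let $P(x)$ be the sum of $h(y_v)$ over the markers and of $x_i^2/2$ over all other coordinates. Finally, draw an independent $Z\sim\mathcal N(0,\sigma^2I_d)$ with $\sigma^2=G^2/(400d)$, and set
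$$F(w)=\frac{P(Rw)-U(Rw)}{AR^2}+\langle Z,w\rangle .\tag{8}$$

To *delete* a leaf $\ell$ is to replace $B_\ell$ by zero. We write $F^{(\ell)}$ for (8) with $\ell$ deleted, and $F^\circ$ for (8) with all leaves deleted.

### B.2 REGULARITY

Given $x$, descend from the root. At each internal node, go to the left child $u$ if $t_u\le3.5$, and to the right child otherwise. The descent ends at the *active leaf* of $x$. The *active nodes* are those on this path, together with their left siblings. There are at most two at each height.

**Lemma B.1.** *Near any $x$, the function $U$ depends only on the markers of the active nodes and on $\rho_\ell$, where $\ell$ is the active leaf. For an absolute constant $A$,*
$$0\le U\le AK,\qquad\|\nabla U\|\le A\sqrt K,\qquad\|\nabla^2U\|_{\rm op}\le A-1 .$$
*Deleting a set of leaves does not change $U$ near $x$ unless the set contains $\ell$. It always changes $\nabla U(x)$ by at most $A$ in norm.*

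*Proof.* If the descent goes left, then $\chi(t_u-4)=0$ near $x$, and the right subtree drops out. If it goes right, then $\chi(t_u-2)=1$ near $x$, and $U_u$ depends only on $t_u$. This proves the first claim.

Let $v_j$ be the node of height $j$ on the path. Near $x$ we can write
$$U_{v_j}=f_j+\pi_jU_{v_{j-1}}\qquad(j\ge1),$$
where $f_j$ and $\pi_j\in[0,1]$ depend only on the $t$-variables of $v_j$ and its children. Their values and their $t$-derivatives of order at most two are $O(2^j)$ and $O(1)$, respectively. With $f_0=U_\ell$,
$$U=\sum_{j\ge0}f_j\prod_{i>j}\pi_i .\tag{9}$$
Regard the target rows as one vector variable of height $0$. Since $\varphi$ and $\gamma$ are constant near zero, the first two derivatives of $f_0$ are $O(1)$ in operator norm, in every dimension.

A variable of height $i$ occurs only in the terms $j\le i+1$ of (9), and in at most two factors of each term. Passing from $t$-variables to $x$, the first derivative at height $i$ is therefore $O(2^i/r_i)=O(2^{i/2})$. The Hessian block at heights $i\le i'$ has norm
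$$O\big(2^i/(r_ir_{i'})\big)=O\big(2^{-(i'-i)/2}\big).$$
The matrix of block norms has bounded row sums, so the Hessian has bounded operator norm. The gradient bound follows by summing a geometric series.

The local form above also holds after deletions. Deleting $\ell$ subtracts $(1-\chi(t_\ell-2))B_\ell\prod_{i\ge1}\pi_i$, whose derivative at height $i$ is $O(1/r_i)$. Its gradient thus has norm $O(1)$. ∎

Call $Z$ *good* if $\|Z\|\le G/2$ and $\|Z\|_*\le\alpha^2$. By (3) and Markov's inequality, this has probability at least $0.98$. The gradient of $P$ is 1-Lipschitz and vanishes at $0$. So $\nabla F$ is 1-Lipschitz, and for good $Z$ we have, on $\mathcal C$,
$$\|\nabla F\|\le\frac1A+\frac{\sqrt K}R+\frac G2\le\frac{3G}4,\qquad F(0)-\min_{\mathcal C}F\le\frac K{R^2}+\alpha^2\le\Delta .$$
Deleting leaves changes $\nabla F$ by at most $1/R$.

For $p\in(0,1]$, each call draws a fresh coin $\xi\sim\mathrm{Bernoulli}(p)$ and uses
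$$\hat g=\nabla F^\circ(w)+\frac\xi p\big(\nabla F(w)-\nabla F^\circ(w)\big).\tag{10}$$
This is unbiased, with variance at most $(1/p-1)/R^2$. For good $Z$ we therefore have a valid instance whenever $1/p\le1+\zeta^2R^2/4$. The choice $p=1$ gives exact gradients.

### B.3 LOCATION OF THE STATIONARY POINTS

**Lemma B.2.** *Let $x\in R\mathcal C$ have $t_{\rm root}\le5$, and put $g=\nabla(U-P)(x)$. There is $x'\in R\mathcal C$ with*
$$\langle g,x'-x\rangle\ge\begin{cases}R/4,&\nu=2,\\(1+\|x'-x\|)/20,&\nu=4.\end{cases}$$

*Proof.* We first show that one of the following holds.

1. Some marker coordinate of $g$ is at least $1/2$.
2. The active leaf $\ell$ has $\rho_\ell>0.1$, and $\langle g,e\rangle\ge2$ for the unit vector $e=(\theta_\ell-\Pi_{S_{\theta_\ell}}x)/\rho_\ell$.

Descend from the root, maintaining that the current node $v$ has $t_v\le5$ and that $U_v$ enters $U$ with coefficient one. If $t_v\ge2$, the term $r_j\psi(t_v-1)$ gives $\partial U/\partial y_v\ge1$. Since $|h'|\le1/2$, alternative 1 holds. If $t_v<-1$, then $-h'(y_v)=1/2$, and alternative 1 holds again.

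So let $-1\le t_v<2$. Then $B_v$ has coefficient one. Suppose that $v$ is internal. Move to $u$ if $t_u\le5$, and otherwise to $u'$ if $t_{u'}\le5$. Both moves preserve the invariant. If neither is possible, the pointer to $v$ has coefficient one and gives $\partial U/\partial y_v\ge1$. The same is true at a leaf with $\rho_v\le0.1$.

In the remaining case we have reached the active leaf $\ell$, and $\rho_\ell>0.1$. As $\gamma$ is nonincreasing,
$$\langle g,e\rangle\ge-\varphi'(\rho_\ell)-\langle x,e\rangle\ge-\varphi'(\rho_\ell)+\rho_\ell-1\ge2 .$$
This is alternative 2.

Let $\mathcal V$ be the set of nodes with $\partial U/\partial y_v\ne0$. These nodes are active and satisfy $-2\le t_v\le6$. Hence
$$\sum_{v\in\mathcal V}|y_v|\le12\sum_jr_j\le42\sqrt K .\tag{11}$$
Let $\Gamma$ be the largest row norm of $g$.

*Case $\Gamma\ge1/2$.* Every marker satisfies $0\le\partial U/\partial y_v\le\Gamma+1/2\le2\Gamma$. The part of $\nabla U$ in the target rows lies in $S_{\theta_\ell}$, has norm $O(1)$, and vanishes unless $\|\Pi_{S_{\theta_\ell}}x\|\le5$. Also $\langle\nabla P,x\rangle\ge0$. For small $c_0$, (11) therefore gives
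$$\langle g,x\rangle\le84\Gamma\sqrt K+O(1)\le\Gamma R/2 .$$
Some $x'\in R\mathcal B_{q,k}$ has $\langle g,x'\rangle=\Gamma R$. Then $\langle g,x'-x\rangle\ge R/4$. Since $\|x'-x\|\le2R$, this proves the claim for both values of $\nu$.

*Case $\Gamma<1/2$.* Alternative 2 holds. For $\nu=2$ the vector $e$ lies in one row, which would force $\Gamma\ge2$. So $\nu=4$.

Define $x'$ by keeping the markers of $\mathcal V$, placing $\theta_\ell$ in the target rows, and setting all other coordinates to zero. Its row norms sum to at most $42\sqrt K+R/2\le R$, so $x'\in R\mathcal C$.

Let $z$ be the part of $x$ that was set to zero. The derivative of $U$ vanishes on those coordinates. Their contribution to $\langle g,x'-x\rangle$ is at least
$$\sum_i\min\{z_i^2,|z_i|/2\}\ge\min\{\|z\|^2,\|z\|/2\}\ge\|z\|/2-1/16 .$$
The target rows contribute at least $2\rho_\ell$. Since $\rho_\ell>0.1$ and $\|x'-x\|\le\|z\|+\rho_\ell$, the total is at least $\|x'-x\|/2+0.08$. ∎

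Say that a point $w$ *names* the node $v$ if $|y_v|\ge1/2$ at $x=Rw$.

**Lemma B.3.** *If $Z$ is good, every $w\in\mathcal C$ that meets criterion $\nu$ names the root.*

*Proof.* Let $\nu=2$. If $t_{\rm root}\le5$, then Lemma B.2 gives $\operatorname{gap}(w)\ge1/(4AR)-\alpha^2>\alpha$.

Let $\nu=4$, and put $w^+=\Pi_{\mathcal C}(w-\nabla F(w))$, so that $\|w^+-w\|\le\alpha$. The projection inequality and smoothness give
$$\langle-\nabla F(w^+),w'-w^+\rangle\le2\alpha\|w'-w^+\|\qquad(w'\in\mathcal C).$$
At $x=Rw^+$ this implies, for all $x'\in R\mathcal C$,
$$\langle g,x'-x\rangle\le2AR\alpha\|x'-x\|+AR^2\alpha^2\le(1+\|x'-x\|)/25 .$$
By Lemma B.2, $t_{\rm root}>5$ at $Rw^+$. Since $R\alpha<1$, the point $w$ names the root. ∎

### B.4 MARKERS CANNOT BE GUESSED

We stop an algorithm whenever it would exceed its budgets, so that it respects them on every sequence of answers.

A call *exposes* an internal node if its query point names both children. It exposes a leaf $\ell$ if $\ell$ is active, $\rho_\ell\le0.2$, and the coin is $\xi=1$. A call exposes at most one leaf.

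**Lemma B.4.** *Consider an algorithm with at most $T$ calls, even one that sees all of $\hat g$. Except with probability $64R^6(T+1)/d$, if its output names the root then every leaf was exposed.*

*Proof.* Fix a node $v$. Define a comparison oracle by replacing $t_v$ with the constant $0$, and $h(y_v)$ with $y_v^2/2$. This oracle does not depend on the location of the marker of $v$.

Suppose that a query does not name $v$. Near that query $h(y_v)=y_v^2/2$, and $t_v$ affects $U$ only through the pointer to $v$. Suppose that the call does not expose $v$ either. Then the pointer has coefficient zero near the query, or else $v$ is a leaf and $\xi=0$ removes the pointer from (10). So the two oracles give the same answer.

Couple the two runs. If $v$ is named before any earlier call has exposed it, they agree up to and including the first point that names $v$. The at most $T+1$ query and output points of the comparison run are independent of the marker. Each has at most $4R^2$ rescaled coordinates of absolute value at least $1/2$. The event therefore has probability at most $4R^2(T+1)\cdot8K/d$.

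Take a union bound over fewer than $2K$ nodes, and use $K\le R^2$. Outside the resulting event, every named node was exposed earlier. The children of an exposed internal node are named, so the claim follows by induction from the root. ∎

### B.5 THE COST OF A LEAF

In this subsection $p=1$. Put
$$n_0=10^{-5}G^2R^2H .$$
Charge the dimension of each call to its active leaf. A leaf is *cheap* if some call exposes it while the charge to it from earlier calls is at most $n_0$.

Let the algorithm have total dimension $N\le d/16$, padded with dummy calls if necessary. Draw an $N\times d$ standard Gaussian matrix $\Psi$ in advance. Its rows $a_1,\dots,a_N$ are revealed in order, as the rows of the matrices $\sqrt m\,\Phi$. Let $\mathcal A$ be the event $\Psi\Psi^\top\succeq(d/4)I$.

**Lemma B.5.** *For every leaf $\ell$, $\Pr[\mathcal A\text{ holds and }\ell\text{ is cheap}]\le0.05$.*

*Proof.* Condition on the algorithm's seed, all markers, and all targets except $\theta_\ell$. Consider two runs.

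- The *hybrid* run answers with $\nabla F$ as long as the charge to $\ell$, including the current call, is at most $n_0$. Afterwards it answers with $\nabla F^{(\ell)}$.
- The *null* run always answers with $\nabla F^{(\ell)}$.

The hybrid run has the same query points as the true run, up to and including the call that takes the charge above $n_0$. So $\ell$ is cheap in one exactly when it is cheap in the other.

At the query point of row $i$, let $\delta_i$ be the gradient used by the hybrid run minus $\nabla F^{(\ell)}$. By Lemma B.1,
$$\sum_i\|\delta_i\|^2\le n_0/R^2 .$$
The vector $\delta_i$ is determined by $\theta_\ell$, $Z$ and the rows of earlier calls, so it is independent of $a_i$. This is where independence of the projections is used. With $\beta_i=\langle a_i,\delta_i\rangle$, we obtain $\mathbb E\|\beta\|^2\le n_0/R^2$.

Now fix $\Psi\in\mathcal A$ and $\theta_\ell$. Write $\sigma^2\Psi\Psi^\top=LL^\top$ with $L$ lower triangular. In either run the vector of observations has the form $o=\mu+\Psi Z$, where $\mu_i$ is a function of $o_1,\dots,o_{i-1}$. The vector $L^{-1}\Psi Z$ is standard Gaussian. Given its preceding entries, the $i$th entry of $L^{-1}o$ is therefore normal, with mean $(L^{-1}\mu)_i$ and variance one.

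On a common transcript, the vectors $\mu$ of the two runs differ by $\beta$. By the chain rule, the conditional divergence of the hybrid run from the null run is
$$\tfrac12\,\mathbb E\big[\|L^{-1}\beta\|^2\,\big|\,\Psi,\theta_\ell\big]\le\frac{800}{G^2}\,\mathbb E\big[\|\beta\|^2\,\big|\,\Psi,\theta_\ell\big].$$

Let $\mathsf P$ be the law of $(\Psi,\theta_\ell,o)$ in the hybrid run. Let $\mathsf Q$ use the null run on $\mathcal A$ and the hybrid run outside $\mathcal A$. Then
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le\frac{800\,n_0}{G^2R^2}=0.008H .$$

Let $E$ be the event in the lemma. The queries of the null run are independent of $\theta_\ell$, and at most $n_0+1$ of them can make $\ell$ cheap. By (7),
$$\mathsf Q(E)\le2R^2(n_0+1)e^{-H}\le G^2R^4He^{-H}\le e^{-H/4}.\tag{12}$$
The last step uses $G^2R^4\le q^{1/3}\le e^{H/2}$ and $H\le e^{H/4}$. Fact (F3) now gives $\mathsf P(E)\le0.032+(4\log2)/H\le0.05$. ∎

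### B.6 PROOF OF THEOREM 2.3

Run a successful algorithm on the random instance. By Lemma B.3, its output names the root with probability at least $0.98\cdot\frac23>0.6$.

In both parts below, we assume a budget that implies $T=O(G^2R^6\kappa)$. By (3), the exceptional probability in Lemma B.4 is then
$$O\big(G^2R^{12}(\log q)/q\big)=O\big(q^{-1/13}\log q\big)\le0.01 .$$
So all leaves are exposed with probability greater than $1/2$.

*Number of calls.* Take $1/p=1+\zeta^2R^2/4$, and suppose that $T\le K/(10p)$. Exposing all leaves requires $K$ calls with $\xi=1$. By Markov's inequality this has probability at most $0.1$, a contradiction. Hence $T>K/(10p)$. Since $K\asymp\Delta/\alpha^2$ and $R\asymp1/\alpha$, this is the first bound.

*Total dimension.* Take $p=1$, and suppose that $N\le Kn_0/2$. We may take $T\le N$, and (6) gives $N=O(G^2R^6\kappa)$. In particular $N\le d/16$.

An exposed leaf that is not cheap has been charged more than $n_0$. So if all leaves are exposed, at least $K/2$ are cheap. By Lemma B.5, Markov's inequality and (F1), this has probability at most $0.1+e^{-d/32}$, a contradiction. Hence
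$$N>\frac{Kn_0}2\asymp\Delta R^2\cdot G^2R^2\cdot R^{\nu-2}\kappa\asymp\frac{\Delta G^2\kappa}{\alpha^{2+\nu}} .\qquad∎$$

## C MISSING DETAILS FROM SECTIONS 3 AND 4

**Proof of Theorem 3.1.** For the upper bound, run the updates of BackProject with one perturbed gradient per iteration. Condition (4) holds with $e_1=0$ and $\sigma_t=\alpha^{\nu/2}/(36\omega)$. This gives the stated precision with $O(\Delta/\alpha^2)\le\sqrt q$ calls.

For the lower bound, use (8) with $Z=0$ and $p=1$, and charge $G^2/\sigma_t^2$ for call $t$. Lemma B.3 is unchanged. The exceptional probability in Lemma B.4 is $O(R^6/\sqrt q)\le0.01$.

In Lemma B.5, drop the event $\mathcal A$. The chain rule directly gives
$$\mathrm{KL}(\mathsf P\|\mathsf Q)=\mathbb E\sum_t\frac{\|\delta_t\|^2}{2\sigma_t^2}\le\frac{n_0}{2G^2R^2}\le0.008H .$$
Since there are at most $\sqrt q$ calls, (12) is replaced by $\mathsf Q(E)\le2R^2\sqrt q\,e^{-H}\le e^{-H/4}$, using (6) and $R^2\le q^{2/13}$. Each leaf is thus cheap with probability at most $0.05$. The counting argument of Section B.6 gives $N>Kn_0/2$. ∎

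**Proof of Proposition 4.1.** We first arrange that every step has length at most $\alpha$. This already holds for $\nu=2$. For $\nu=4$, project onto $\mathcal C\cap\{w:\|w-w_t\|\le\alpha\}$ instead of $\mathcal C$.

By convexity, the minimum of $Q$ on this smaller set is at most $-\frac12\min\{\mathcal G(w_t),\alpha\}^2$. Inequality (5) still holds, with $\bar w$ the minimizer on that set. So (4) implies $\mathbb E\min\{\mathcal G,\alpha\}^2\le\alpha^2/3$ for the output, which suffices for success.

Let $n$ be an integer equal to a large constant times $(1+\omega^2)/\alpha^\nu$. Every $\lceil1/\alpha\rceil$ iterations, starting with the first, estimate the gradient afresh from $n$ rows. In every other iteration, apply one new matrix $\Phi$ with $n'=\lceil\alpha n\rceil$ rows at both $w_t$ and $w_{t-1}$, and set
$$v_t=v_{t-1}+\Phi^\top\Phi\big(\nabla F(w_t)-\nabla F(w_{t-1})\big).$$
The error of $v_t$ has the form in Lemma 2.1, with
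$$V\le\frac1n+\frac1\alpha\cdot\frac{\alpha^2}{n'}\le\frac2n .$$
Hence (4) holds. There are $O(1/\alpha^2)$ iterations of average dimension $O(\alpha n)$, so the total dimension is $O(n/\alpha)$. ∎
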